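\documentclass[aps,prx,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage{amsthm,bbm,physics,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Certifying fermionic Gaussian states: an elementary proof of the sharp spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dangniam, Premcharoen, Sripech, and Chotibut showed that any pure fermionic Gaussian state on $d$ modes can be certified to infidelity $\epsilon$ from $O(d^2\epsilon^{-1})$ copies, using single-qubit measurements of which one per copy is adaptive. Their theorem rests on the spectral-gap bound $2/[d(d-1)]$, which they derive from Pfaffian identities, zero-free polynomials, fractional log-concavity, and entropy contraction. We give a short, self-contained proof of the same bound for all pure Gaussian states. When one mode is measured, a row of the covariance matrix supplies a unitary that carries one post-measurement state to the other and flips only two bits. The bound then follows from the law of total variance and one application of the Cauchy--Schwarz inequality.
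\end{abstract}

\maketitle

%-------------------------------------
\section{Introduction}\label{sec:intro}
%-------------------------------------

A quantum simulation of fermions often begins by preparing a Gaussian state, such as a Slater determinant or a Bardeen--Cooper--Schrieffer (BCS) state. One would like to check this preparation with measurements much simpler than the circuit that performed it. Dangniam, Premcharoen, Sripech, and Chotibut~\cite{DPSC} gave such a test for every pure fermionic Gaussian state (fGS). It measures one qubit at a time, and only the last measurement basis depends on earlier outcomes.

The test is simple, but its analysis is long. The number of copies is set by the spectral gap of an operator $L$, which Ref.~\cite{DPSC} bounds using two substantial theorems on polynomials and high-dimensional walks~\cite{AASV,AJKPV}. Its authors ask for a proof in the usual language of free fermions, in the hope of seeing which property of the target makes the test work. This paper gives one.

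\paragraph*{Results.}
We reprove the main theorem of Ref.~\cite{DPSC} with its sharp constant (Theorem~\ref{thm:main}). For every fGS on $d\ge2$ modes,
\begin{align}\label{eq:intro}
  \gamma(L)\ge\frac{2}{d(d-1)},
  \qquad
  N(\epsilon,\delta,d)\le\left\lceil\frac{d(d-1)}{\epsilon}\ln\frac1\delta\right\rceil ,
\end{align}
where $N$ is the number of copies needed for infidelity $\epsilon$ and confidence $1-\delta$. Beyond the definition of a Gaussian state, the proof uses only that the rows of its covariance matrix are unit vectors. No theorem about Markov chains or polynomials is invoked, and the target may have vanishing amplitudes.

Section~\ref{sec:related} describes earlier work and the ideas we take from it. Section~\ref{sec:background} gives the definitions, Sec.~\ref{sec:results} states the protocol and the theorem, and Sec.~\ref{sec:conclusion} discusses the reach of the argument. Appendix~\ref{app:form} computes the quadratic form of $L$. The new argument is Appendix~\ref{app:proof}.

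%-------------------------------------
\section{Related works}\label{sec:related}
%-------------------------------------

Three lines of work bear on our proof. Table~\ref{tab:comparison} compares the bounds on $\gamma(L)$ and what each depends on.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Proof} & \textbf{States} & \textbf{Imported theory} & \textbf{Lower bound}\\
\midrule
Ref.~\cite{DPSC}, Appendix E & All fGSs & Sector stability, entropic independence & $2/[d(d-1)]$\\
Ref.~\cite{DPSC}, Appendix F & Slater & Stable and log-concave polynomials & $2/[d(d-1)]$\\
Ref.~\cite{HS}, Theorem 3 & Slater & Negative dependence & $1/[d(d-1)]$\\
This work & All fGSs & None & $2/[d(d-1)]$\\
\bottomrule
\end{tabular}
\caption{Routes to a lower bound on $\gamma(L)$. The third row is obtained by applying a general theorem of Hermon and Salez to the certification walk of a Slater determinant.}
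\label{tab:comparison}
\end{table}

\paragraph*{Certification and Markov chains.}
Huang, Preskill, and Soleimanifar~\cite{HPS} related the cost of certification to the relaxation time of a walk on measurement outcomes. Ref.~\cite{DPSC} adapted this reduction to states of fixed parity. Our Lemmas~\ref{lem:parity} and~\ref{lem:form} are their reduction, rederived here for completeness. To bound the gap, Ref.~\cite{DPSC} writes the generating polynomial of the outcome distribution as a Pfaffian and shows that it has no zeros when all variables lie in the right half-plane. It then deduces fractional log-concavity of the homogenized polynomial from Ref.~\cite{AASV}, obtains entropy contraction from Ref.~\cite{AJKPV}, and linearizes. This is the only earlier proof we know for general fGSs, and it is the part we replace. The recent short proofs of trickle-down theorems by Chen and Liu~\cite{CL} treat walks that update one site at a time, a move that parity forbids here.

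\paragraph*{Recursive bounds on spectral gaps.}
Conditioning on one coordinate and recursing is a classical method~\cite{FM,LY,JS,JSTV}. Our induction on the size of the support follows Anari, Oveis Gharan, and Rezaei~\cite{AOR} and Hermon and Salez~\cite{HS}, whose arguments are the closest to ours. They couple the two conditional distributions along the edges of the walk, and they obtain the coupling from negative dependence. This covers Slater determinants, but not paired states such as $(\ket{00}+\ket{11})/\sqrt2$, whose occupations are positively correlated. Our contribution is to replace the coupling by an explicit \emph{complex-valued} one, and to observe that unitarity bounds its cost with exactly the right constant.

\paragraph*{Gaussian states and quasiprobabilities.}
It is standard that occupation measurements preserve Gaussianity~\cite{TD,Bravyi}. The rest of our Lemma~\ref{lem:branches} is an explicit one-mode form of the modewise decomposition of Botero and Reznik~\cite{BR}. We prove both parts directly. The complex coupling has the form of a Kirkwood--Dirac quasiprobability~\cite{Kirkwood,Dirac}. Similar products of amplitudes and matrix elements appear in the work of Bravyi, Carleo, Gosset, and Liu~\cite{BCGL}, who build a different walk from a gapped parent Hamiltonian.

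%-------------------------------------
\section{Notation and background}\label{sec:background}
%-------------------------------------

We write $\psi(\x)=\braket{\x}{\psi}$ for $\x\in\{0,1\}^d$, and $|\x\oplus\y|$ for the Hamming distance. A state has \emph{definite parity} if the strings with $\psi(\x)\neq0$ all have even weight or all have odd weight.

\subsection{Quantum state verification}

A \emph{verification operator} for a pure target $\ket\psi$ is an operator $0\le\Omega\le\id$ with $\Omega\ket\psi=\ket\psi$~\cite{PLM,ZH}. It describes a test that a state $\rho$ passes with probability $\Tr(\Omega\rho)$. Its spectral gap $\gamma(\Omega)=1-\lambda_2(\Omega)$ is the largest $\gamma$ for which
\begin{align}\label{eq:gap}
  \id-\Omega\ \ge\ \gamma\,(\id-\dyad{\psi}).
\end{align}
Let $\rho_1,\dots,\rho_N$ be independent copies whose infidelities $\epsilon_n=1-\expval{\rho_n}{\psi}$ have average at least $\epsilon$. By Eq.~\eqref{eq:gap}, they all pass with probability at most $\prod_n(1-\gamma\epsilon_n)\le e^{-\gamma N\epsilon}$. The number of copies needed to make this probability at most $\delta$ therefore satisfies
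\begin{align}\label{eq:copies}
  N\le\left\lceil\frac{1}{\gamma(\Omega)\,\epsilon}\ln\frac1\delta\right\rceil .
\end{align}

\subsection{Fermionic Gaussian states}

In the Jordan--Wigner representation, the two Majorana operators of mode $j$ are
\begin{align}
  c_j=Z_1\cdots Z_{j-1}X_j,\qquad c_{d+j}=Z_1\cdots Z_{j-1}Y_j .
\end{align}
Each flips bit $j$ of a basis state, up to a phase, and $Z_j=-ic_jc_{d+j}$. The $2d$ operators $c_l$ are Hermitian, square to $\id$, and anticommute with one another.

A \emph{Gaussian unitary} is a product of operators $e^{A}$, where $A$ is a real linear combination of the $c_lc_m$ with $l\ne m$. Conjugation by such a unitary rotates the $c_l$ by a matrix $R\in\mathrm{SO}(2d)$. An fGS is the image of a basis state under a Gaussian unitary, up to a phase. It has definite parity. Its \emph{covariance matrix} is the real antisymmetric matrix with entries
\begin{align}
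  \Gamma_{lm}=-i\expval{c_lc_m}{\psi},\qquad l\ne m .
\end{align}
For a basis state, the only nonzero entries are $\Gamma_{j,d+j}=-\Gamma_{d+j,j}=\pm1$. A Gaussian unitary sends $\Gamma$ to $R\Gamma R^{\mathsf T}$. Thus $\Gamma$ is orthogonal for every fGS, and in particular
\begin{align}\label{eq:row}
  \sum_{l=1}^{2d}\Gamma_{jl}^2=1\qquad\text{for every } j.
\end{align}

%-------------------------------------
\section{Results}\label{sec:results}
%-------------------------------------

\subsection{Protocol}

Let $d\ge2$, and let the target $\ket\psi$ have definite parity. The protocol of Ref.~\cite{DPSC} applies one of two tests to each copy, chosen with equal probability, and accepts if every copy passes.

\begin{itemize}
\item \emph{Parity test.} Measure every qubit in the $Z$ basis. The copy passes if the outcome has the parity of $\ket\psi$.
\item \emph{Correlation test.} Choose a uniformly random pair $k=\{k_1<k_2\}$. Measure the other $d-2$ qubits in the $Z$ basis, with outcome $\z$, and measure qubit $k_1$ in the $X$ basis. The copy fails if $\ket\psi$ could not have produced these outcomes. Otherwise, it passes if a projective measurement finds qubit $k_2$ in the state that $\ket\psi$ would have left there.
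\end{itemize}

\subsection{Efficiency bound}

\paragraph*{The verification operator and completeness.}
Let $\Omega$ be the pass operator of one round. For a fixed pair $k$, let $\ket{\psi_{\z}}$ be the normalized state of that pair when $\ket\psi$ yields the outcome $\z$. Define
\begin{align}\label{eq:L}
  Q_k=\sum_{\z}\dyad{\z}\otimes\dyad{\psi_{\z}},
  \qquad
  L=\binom d2^{-1}\sum_kQ_k ,
\end{align}
where $\z$ runs over the outcomes of positive probability. Each $Q_k$ is a projector that fixes $\ket\psi$, so $L$ is a verification operator.

\begin{lemma}\label{lem:parity}
For any target of definite parity, $\Omega\ket\psi=\ket\psi$ and $\gamma(\Omega)\ge\gamma(L)/2$.
\end{lemma}

\begin{proof}
By parity, $\ket{\psi_{\z}}=\alpha\ket{0,b}+\beta\ket{1,1-b}$ for some bit $b$. Given $k$ and $\z$, the correlation test accepts the two orthonormal vectors
\begin{align}
  \ket{\pm}\otimes\bigl(\alpha\ket b\pm\beta\ket{1-b}\bigr)
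  =\frac{\ket{\psi_{\z}}\pm X_{k_1}\ket{\psi_{\z}}}{\sqrt2}.
\end{align}
With $\Pi$ the projector onto the parity sector of $\ket\psi$, it follows that
\begin{align}
  2\Omega=\Pi+L+\binom d2^{-1}\sum_kX_{k_1}Q_kX_{k_1}.
\end{align}
Each $X_{k_1}Q_kX_{k_1}$ projects onto a subspace of the opposite sector, so it annihilates $\ket\psi$ and is at most $\id-\Pi$. Hence $\Omega\ket\psi=\ket\psi$ and $\id-\Omega\ge(\id-L)/2$.
\end{proof}

\paragraph*{Soundness.}
It remains to bound the gap of $L$.

\begin{theorem}[Theorem 1 of Ref.~\cite{DPSC}]\label{thm:main}
For every fGS $\ket\psi$ on $d\ge2$ modes, the operator $L$ of Eq.~\eqref{eq:L} satisfies
\begin{align}\label{eq:main}
  \gamma(L)\ge\frac{2}{d(d-1)} .
\end{align}
The protocol therefore certifies $\ket\psi$ to infidelity $\epsilon$ with confidence $1-\delta$ from
\begin{align}\label{eq:samples}
  N(\epsilon,\delta,d)\le\left\lceil\frac{d(d-1)}{\epsilon}\ln\frac1\delta\right\rceil
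\end{align}
copies.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. To describe it, let $\pi(\x)=|\psi(\x)|^2$, let $V$ be the support of $\pi$, and let $E$ be the set of unordered pairs in $V$ at Hamming distance two. We call these pairs \emph{edges}. For $f:V\to\mathbb C$, set
\begin{align}\label{eq:forms}
  \Var_\pi[f]=\E_\pi|f|^2-|\E_\pi f|^2,
  \qquad
  \D_\pi[f]=\sum_{\{\x,\y\}\in E}\frac{\pi(\x)\pi(\y)}{\pi(\x)+\pi(\y)}\,|f(\x)-f(\y)|^2 .
\end{align}
The second quantity is $\binom d2$ times the Dirichlet form of the \emph{certification walk} of Ref.~\cite{DPSC}, which resamples a random pair of bits given the others. A direct computation (Appendix~\ref{app:form}) turns Eq.~\eqref{eq:main} into the inequality $\Var_\pi[f]\le\D_\pi[f]$.

Now measure one mode, splitting $V$ into two parts. Both post-measurement states are Gaussian, so by induction the edges within each part account for the variance within that part. What is left is the difference between the two conditional means of $f$. The two states are related by a unitary that flips two bits, so this difference is a sum over the edges joining the parts. The Cauchy--Schwarz inequality bounds it by the contribution of those edges to $\D_\pi[f]$.

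\subsection{Tightness and phase-dressed states}

Two further conclusions of Ref.~\cite{DPSC} can be read off from this formulation. First, the constant is sharp. For $\sin 2t\ne0$, the support of the fGS
\begin{align}
  e^{tc_1c_2}\ket{0\cdots0}=(\cos t\ket{00}+\sin t\ket{11})\otimes\ket{0\cdots0}
\end{align}
is a single edge. Then $\Var_\pi=\D_\pi$, and Eq.~\eqref{eq:main} is an equality. Second, Lemmas~\ref{lem:parity} and~\ref{lem:form} require only definite parity, and Eq.~\eqref{eq:forms} involves only $\pi$. Both bounds of Theorem~\ref{thm:main} thus hold for any state obtained from an fGS by changing the phases of its amplitudes.

%-------------------------------------
\section{Summary and Discussion}\label{sec:conclusion}
%-------------------------------------

We have derived the sharp certification bound from two properties of pure Gaussian states. They remain Gaussian when a mode is measured, and the two possible post-measurement states are related by a unitary that flips two bits. Both properties come from one operator, built from one row of the covariance matrix.

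\paragraph*{Other families of states.}
Proposition~\ref{prop:poincare} uses nothing else about fermions. It holds for any family of states that is closed under single-qubit $Z$ measurements and has such unitaries. It would be interesting to find natural families of this kind beyond the phase-dressed Gaussian states.

\paragraph*{Entropy and typical states.}
The proof in Ref.~\cite{DPSC} passes through contraction of relative entropy. That statement is not needed for certification, and we have not reproved it. Our argument also leaves open the gap of order $1/d$ observed numerically there for Haar-random Gaussian states.

\appendix

%==========================
\section{Verification operator as a Dirichlet form}\label{app:form}
%==========================

Here we express both sides of Eq.~\eqref{eq:gap}, for the operator $L$, in terms of the quantities in Eq.~\eqref{eq:forms}.

\begin{lemma}\label{lem:form}
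Let $\ket\psi$ have definite parity. Then $L\ket{\x}=0$ for $\x\notin V$, and for $\ket\phi=\sum_{\x\in V}f(\x)\psi(\x)\ket{\x}$,
\begin{align}
  \bra\phi(\id-L)\ket\phi=\binom d2^{-1}\D_\pi[f],
  \qquad
  \bra\phi(\id-\dyad{\psi})\ket\phi=\Var_\pi[f].
\end{align}
\end{lemma}

\begin{proof}
Fix $k$, and sort the strings of $V$ into classes according to their bits outside $k$. Then $Q_k$ is the sum, over classes $B$, of the projectors onto $\sum_{\x\in B}\psi(\x)\ket{\x}$. In particular, it annihilates every basis state outside $V$.

By parity, a class is either a single string or an edge. A single string contributes zero to $\bra\phi(\id-Q_k)\ket\phi$, and an edge $\{\x,\y\}$ contributes
\begin{align}
  \pi(\x)|f(\x)|^2+\pi(\y)|f(\y)|^2-\frac{|\pi(\x)f(\x)+\pi(\y)f(\y)|^2}{\pi(\x)+\pi(\y)}
  =\frac{\pi(\x)\pi(\y)}{\pi(\x)+\pi(\y)}\,|f(\x)-f(\y)|^2 .
\end{align}
Each edge is a class for exactly one $k$, so averaging over $k$ gives the first identity. The second holds because $\braket{\phi}{\phi}=\E_\pi|f|^2$ and $\braket{\psi}{\phi}=\E_\pi f$.
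\end{proof}

%==========================
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
%==========================

We first describe the measurement of a single mode, and then carry out the induction.

\begin{lemma}[Measuring one mode]\label{lem:branches}
Let $\ket\psi=\sqrt{p_0}\ket{\psi_0}+\sqrt{p_1}\ket{\psi_1}$ be an fGS, where $p_0,p_1>0$ and $\ket{\psi_b}$ is a unit vector supported on strings with $x_j=b$. Then:
\begin{enumerate}
\item[(i)] $\ket{\psi_1}=W\ket{\psi_0}$ for a unitary $W$ whose entries $W_{\y\x}=\mel{\y}{W}{\x}$ vanish unless $|\x\oplus\y|=2$;
\item[(ii)] $\ket{\psi_0}$ and $\ket{\psi_1}$ are fGSs on the same $d$ modes.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $r=2\sqrt{p_0p_1}$. Since $\Gamma_{j,d+j}=\expval{Z_j}{\psi}=p_0-p_1$, Eq.~\eqref{eq:row} shows that the squares of the other entries of row $j$ sum to $1-(p_0-p_1)^2=r^2$. Define
\begin{align}
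  g=\frac1r\sum_{l\ne j,\,d+j}\Gamma_{jl}\,c_l,\qquad W=-ic_jg .
\end{align}
The operator $g$ is Hermitian, squares to $\id$, and anticommutes with $c_j$. Hence $W$ is Hermitian and unitary. Each of its terms flips bit $j$ and exactly one other bit. Computing its expectation from the decomposition of $\ket\psi$, and again from the definition of $\Gamma$, gives
\begin{align}
  r\,\mathrm{Re}\mel{\psi_1}{W}{\psi_0}=\expval{W}{\psi}=\frac1r\sum_{l\ne j,\,d+j}\Gamma_{jl}^2=r .
\end{align}
Two unit vectors whose inner product has real part one are equal, so $W\ket{\psi_0}=\ket{\psi_1}$.

(ii) The operator $A=WZ_j=g\,c_{d+j}$ is a real combination of products of two distinct Majorana operators, so $e^{tA}$ is a Gaussian unitary for real $t$. Since $W^2=\id$, part (i) gives $A\ket{\psi_0}=\ket{\psi_1}$ and $A\ket{\psi_1}=-\ket{\psi_0}$. Thus $e^{tA}$ rotates the real span of $\ket{\psi_0}$ and $\ket{\psi_1}$ by the angle $t$. Suitable angles take $\ket\psi$ to $\ket{\psi_0}$ and to $\ket{\psi_1}$.
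\end{proof}

\begin{proposition}\label{prop:poincare}
If $\pi$ is the outcome distribution of an fGS, then $\Var_\pi[f]\le\D_\pi[f]$ for every $f:V\to\mathbb C$.
\end{proposition}

\begin{proof}
We use induction on $|V|$. Both sides vanish if $|V|=1$. Otherwise, choose a bit $j$ that is not constant on $V$, and decompose $\ket\psi$ as in Lemma~\ref{lem:branches}. The outcome distribution of $\ket{\psi_b}$ is $\pi_b=\pi/p_b$ on $V_b=\{\x\in V:x_j=b\}$. Let $m_b=\E_{\pi_b}f$, and let $C$ be the set of pairs $(\x,\y)\in V_0\times V_1$ at distance two. The law of total variance and the definition of $\D_\pi$ give
\begin{align}
  \Var_\pi[f]&=p_0\Var_{\pi_0}[f]+p_1\Var_{\pi_1}[f]+p_0p_1|m_1-m_0|^2,\\
  \D_\pi[f]&=p_0\,\D_{\pi_0}[f]+p_1\,\D_{\pi_1}[f]+\D_C,
\end{align}
where $\D_C$ is the contribution of the edges in $C$ to $\D_\pi[f]$. By Lemma~\ref{lem:branches}(ii) and induction, $\Var_{\pi_b}[f]\le\D_{\pi_b}[f]$. It therefore suffices to show that $p_0p_1|m_1-m_0|^2\le\D_C$.

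Take $W$ from Lemma~\ref{lem:branches}(i), and consider the complex numbers
\begin{align}
  J(\x,\y)=\overline{\psi_1(\y)}\,W_{\y\x}\,\psi_0(\x),
\end{align}
which vanish outside $C$. Since $W\ket{\psi_0}=\ket{\psi_1}$ and $\bra{\psi_1}W=\bra{\psi_0}$, their marginals are $\sum_{\x}J(\x,\y)=\pi_1(\y)$ and $\sum_{\y}J(\x,\y)=\pi_0(\x)$. Hence $m_1-m_0=\sum_CJ(\x,\y)\,[f(\y)-f(\x)]$, and the Cauchy--Schwarz inequality gives
\begin{align}
  p_0p_1|m_1-m_0|^2
  &=\Bigl|\sum_{(\x,\y)\in C}\overline{\psi(\y)}\,W_{\y\x}\,\psi(\x)\,[f(\y)-f(\x)]\Bigr|^2\nonumber\\
  &\le\Biggl(\sum_{(\x,\y)\in C}\frac{\pi(\x)\pi(\y)}{\pi(\x)+\pi(\y)}\,|f(\y)-f(\x)|^2\Biggr)
      \Biggl(\sum_{(\x,\y)\in C}|W_{\y\x}|^2\,[\pi(\x)+\pi(\y)]\Biggr).
\end{align}
The first factor is $\D_C$. The rows and columns of $W$ are unit vectors, so the second factor is at most $\sum_{\x\in V_0}\pi(\x)+\sum_{\y\in V_1}\pi(\y)=1$.
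\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every vector supported on $V$ has the form $\ket\phi$ of Lemma~\ref{lem:form}. That lemma and Proposition~\ref{prop:poincare} show that, on the subspace of such vectors,
\begin{align}
  \id-L\ \ge\ \binom d2^{-1}(\id-\dyad{\psi}).
\end{align}
The Hermitian operators $L$ and $\dyad{\psi}$ both annihilate the orthogonal complement of this subspace, and $\binom d2\ge1$, so the inequality holds on the whole space. This is Eq.~\eqref{eq:main}. Lemma~\ref{lem:parity} then gives $\gamma(\Omega)\ge1/[d(d-1)]$, and Eq.~\eqref{eq:copies} gives Eq.~\eqref{eq:samples}.
\end{proof}

\end{document}
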